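\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\GLd}{\mathrm{GL}_d(\mathbb R)}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title[Self-similar escape and rank selection]{Self-similar escape and rank
selection for diagonal matrix completion in deep linear networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the long-time behavior of the free-energy flow of the deep linear
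network for diagonal matrix completion, at every width $d\geq2$, depth $N>2$, and
positive temperature. Trevi\~no proved that almost every orbit is unbounded. He
asked whether the norm diverges, whether the loss tends to zero, which limiting
directions occur, and whether singular values can vanish during the escape.

We prove that on every unbounded orbit $t^{-N/2}W(t)$ converges to a nonzero matrix
$H$ with zero diagonal, and we compute its Schatten $2/N$ quasi-norm. Unbounded
orbits fall into three types. Almost every orbit has loss tending to zero and
$\rank H\geq d-1$. Singular escape occurs exactly when $d\geq3$, only on a null set,
and always at the rate $t^{-N/(N-2)}$.

The rank of $H$ has a threshold. It is $d-1$ for almost every orbit when
$d(5-N)<6$, and so in every width once $N\geq5$. When $d(5-N)>6$, corank-one limits
and multiples of orthogonal matrices both occur on sets of positive measure.
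\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Gradient flow on balanced factorizations $W=W_N\cdots W_1$ induces a gradient flow
for the product in a depth-dependent metric $g^N$ \cite{ACH,BRTW}. Menon and Yu
\cite{MY} attach to $W$ an entropy, the logarithmic volume of its set of balanced
factorizations. In terms of the singular values $\sigma_1\geq\dots\geq\sigma_d$ of
$W$, it equals, up to a constant,
\[
S(W)=\frac12\sum_{i<j}\log h\bigl(\sigma_i^{2/N},\sigma_j^{2/N}\bigr),
\qquad h(x,y)=\sum_{a=0}^{N-1}x^ay^{N-1-a}.
\]
Menon \cite{Menon} asked whether this entropy chooses among the minimizers of a
degenerate loss. The test case is the flow on $\GLd$ given by
\begin{equation}\label{eq:flow}
\dot W=-\operatorname{grad}_{g^N}F,\qquad F=E-\frac1\beta S,\qquad
E(W)=\frac12\sum_{i=1}^d(W_{ii}-1)^2 .
\end{equation}

Trevi\~no \cite{T} showed that no minimizer is chosen. For $N>2$ the equilibria are
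$2^d$ saddles, and $\sup_t\|W(t)\|=\infty$ for almost every initial condition. He
then asked four questions \cite[Section 12.4]{T}. Does the norm tend to infinity for
almost every orbit? Does the loss tend to zero generically? Does $W/\|W\|$ converge,
and to which matrices? Can one classify \emph{singular escape}, in which some
singular values diverge while others vanish?

We answer the first, second, and fourth questions completely. For the third, we
prove convergence, find the possible ranks, and determine the generic ranks for all
but two pairs $(N,d)$.

\subsection{Main results}

Call a matrix $H$ \emph{regular} if there is no index $i$ for which row $i$ and
column $i$ both vanish. Put
\[
x_j(H)=\frac{N\beta}2\,\sigma_j(H)^{2/N},\qquad
\Psi(x)=\sum_{i<j}\log h(x_i,x_j)-\sum_jx_j .
\]
The function $\Psi$ is smooth on the set $\mathcal X$ of points of $[0,\infty)^d$
with at most one zero coordinate. ``Almost every'' and ``positive measure'' refer to
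Lebesgue measure on initial conditions.

\begin{theorem}\label{thm:main}
Let $d\geq2$, let $N>2$ be an integer, and let $\beta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every orbit of \eqref{eq:flow} either converges to a critical point or
satisfies
\[
t^{-N/2}W(t)\longrightarrow H
\]
for a nonzero matrix $H$ with zero diagonal.

\item Every unbounded orbit has exactly one of the following types.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item $E(W(t))\to0$, $\rank H\geq d-1$, and $\liminf\sigma_d(t)\geq1$.
\item One diagonal entry tends to $0$, the others tend to $1$, $\rank H=d-1$, and
$t^{N/(N-2)}\sigma_d(t)$ has a positive finite limit.
\item A principal submatrix of size $k$, with $2\leq k\leq d-2$, converges to a
critical point of the width-$k$ problem, and the other diagonal entries tend to $1$.
Here $\rank H=d-k$, and the loss and the $k$ smallest singular values have positive
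finite limits.
\end{enumerate}
With $k=1$ in types \textup{(A)} and \textup{(B)},
\begin{equation}\label{eq:size}
\sum_j\sigma_j(H)^{2/N}=\frac{N-1}{N\beta}\bigl(d(d-1)-k(k-1)\bigr).
\end{equation}

\item Almost every orbit has type \textup{(A)}. Type \textup{(B)} occurs if and only
if $d\geq3$, and type \textup{(C)} occurs for every $k$ with $2\leq k\leq d-2$.

\item One has $\rank H=d-1$ on a set of positive measure. If $d(5-N)<6$, this holds
for almost every orbit. If $d(5-N)>6$, then $H$ is a multiple of an orthogonal
matrix on a set of positive measure.

\item For almost every orbit with regular $H$,
\[
E(W(t))=o(t^{-N}),\qquad x_j\,\partial_j\Psi(x)=0\quad\text{at }x=x(H)
\text{ for all }j .
\]
Conversely, let $H_0$ have zero diagonal and let $x(H_0)$ be a local maximum of
$\Psi$ on $\mathcal X$. Then for every $\eps>0$ there is a nonempty open set of
initial conditions on which $\|H-H_0\|\leq\eps$.
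\end{enumerate}
\end{theorem}

Thus the norm of every unbounded orbit is asymptotic to a positive multiple of
$t^{N/2}$, and singular escape is precisely type (B). The two pairs with $d(5-N)=6$
and the regularity hypothesis in (v) are discussed in Section~\ref{sec:discussion}.

\subsection{Mechanism and proof strategy}

The argument has three parts. First, the diagonal loss cannot balance the entropic
force on a large singular value other than the last. Such a singular value $\sigma$
forces dissipation at a rate at least $c\sigma^{-2/N}$. Only $O(\log t)$ free energy
is available, so each of $\sigma_1,\dots,\sigma_{d-1}$ is either bounded or of order
$t^{N/2}$.

Second, a gradient inequality at infinity gives convergence of the rescaled matrix.
The bounded singular values collect in a coordinate block that solves a problem of
smaller width.

Third, a coordinate block with nonzero residual is unstable under rotations that mix
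it with the escaping directions. Below the threshold in (iv), a full-rank limit is
unstable too, because its two smallest singular values separate. One invariant-cone
argument shows that both kinds of limit attract only null sets.

\subsection{Relation to prior work and scope}

The closest work is \cite{T}. We use the parts of its main theorem recalled in
Theorem~\ref{thm:T}, and we strengthen its conclusion of generic unboundedness. Chen,
Kotwal, and Menon \cite{CKM} treat the same free energy for spectral losses.

Directional convergence has a general theory. Kurdyka, Mostowski, and Parusi\'nski
\cite{KMP} proved Thom's gradient conjecture, and Grandjean \cite{G} proved a
semialgebraic version at infinity. Ji and Telgarsky \cite{JT} treated homogeneous
classifiers. Do, Jentzen, and Kuckuck \cite{DJK} recently proved directional
convergence for every Euclidean gradient trajectory of a definable $C^1$ function.
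Applied in factor space, their theorem already implies that $W/\|W\|$ converges on
unbounded orbits, so we do not claim that fact as new. It does not give the growth
rate, the limiting loss, the rank, or the behavior of the small singular values. We
give a direct proof because we need uniform estimates. Its control function is
adapted from \cite{KMP}.

The cone argument is a variant of the classical one \cite{HPS}, modified for a time-dependent
system with unbounded contraction rates. The rescaling that turns escape into an
effective weight decay also appears, for Langevin dynamics, in \cite{PLSO}.

\section{Deep-linear geometry and the dissipation}\label{sec:setup}

Throughout, $N>2$, matrix norms are Frobenius norms, and $c,C$ are positive constants
independent of time.

\begin{theorem}[{\cite[Theorem 1.1]{T}}]\label{thm:T}
In every width $d\geq2$, the function $F$ has exactly $2^d$ critical points in
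$\GLd$. Every solution of \eqref{eq:flow} exists in $\GLd$ for all $t\geq0$, and
every bounded solution converges to a critical point.
\end{theorem}

\subsection{Singular values}

Write $W=\sum_j\sigma_ju_jv_j^T$ and $\lambda_j=\sigma_j^{2/N}$. The flow is
$\dot W=-\mathcal A_WF'(W)$, where $F'$ is the Euclidean gradient and
\[
\mathcal A_WZ=\sum_{a=0}^{N-1}(WW^T)^{a/N}Z\,(W^TW)^{(N-1-a)/N},
\qquad \mathcal A_W(u_iv_j^T)=h(\lambda_i,\lambda_j)\,u_iv_j^T .
\]
Since $x^{N-1}\leq h(x,y)\leq Nx^{N-1}$ for $x\geq y\geq0$,
\begin{equation}\label{eq:Slog}
S(W)=\frac{N-1}2\sum_{j<d}(d-j)\log\lambda_j+O(1).
\end{equation}

Let $\ell(s)=\log h(s,1)$ and $m(s)=s\ell'(s)$. Then $m(s)$ is the mean of the
distribution on $\{0,\dots,N-1\}$ with weights proportional to $s^a$. Hence $m$ is
increasing and $m(s)+m(1/s)=N-1$. Also $\ell'(0)=1$, and $\ell'\geq1$ on $[0,1]$
because $\sum_{a=1}^{N-2}as^a\geq s^{N-1}$ there. Put
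\[
\mu_j=\frac1{N\beta}\sum_{i\neq j}m(\lambda_j/\lambda_i),\qquad
\kappa_k=\frac{N-1}{N\beta}\binom k2,\qquad
\alpha_k=\frac N2(\kappa_d-\kappa_k).
\]
Then $\beta^{-1}S'(W)=\sum_j(\mu_j/\sigma_j)u_jv_j^T$, and the properties of $m$ give
\begin{equation}\label{eq:mu}
\sum_j\mu_j=\kappa_d,\qquad \mu_j\geq c\ \ (j<d),\qquad
\max_j\frac{\mu_j}{\lambda_j}\leq\frac C{\lambda_{d-1}},\qquad
\frac{\mu_d}{\lambda_d}\geq\frac c{\lambda_{d-1}} .
\end{equation}

Let $p_i=W_{ii}-1$ and $P=E'(W)=\diag(p)$, and put
\[
\hat p_j=u_j^TPv_j,\qquad R=\sum_j\lambda_j,\qquad
\omega=\sum_j\sigma_j\hat p_j=\sum_ip_i(1+p_i)\geq-\frac d4 .
\]
Solutions are real analytic, so they admit analytic singular value decompositions.
Off a discrete set of times, as in \cite{ACHL,T},
\begin{equation}\label{eq:lambda}
\dot\lambda_j=2(\mu_j-\sigma_j\hat p_j),\qquad \dot R=2(\kappa_d-\omega).
\end{equation}
In particular, $R\leq Ct$ for $t\geq1$.

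The dissipation is
$\cD=-\dot F=\sum_{i,j}h(\lambda_i,\lambda_j)(u_i^TF'v_j)^2$. It dominates both
$\lambda_j^{N-1}|F'v_j|^2$ and $\lambda_j^{N-1}|F'^{\,T}u_j|^2$. Since
$\sigma_j^2=\lambda_j^N$,
\begin{equation}\label{eq:align}
|\sigma_jPv_j-\mu_ju_j|\leq\sqrt{\lambda_j\cD},\qquad
|\sigma_jPu_j-\mu_jv_j|\leq\sqrt{\lambda_j\cD}.
\end{equation}

\subsection{The residual}

The diagonal of the flow equation is
\begin{equation}\label{eq:p}
\dot p=-M(W)p+g(W),
\end{equation}
where
\[
M_{il}=\sum_{a=0}^{N-1}\bigl((WW^T)^{a/N}\bigr)_{il}
\bigl((W^TW)^{(N-1-a)/N}\bigr)_{il},\qquad
g_i=N\sum_j\frac{\mu_j}{\lambda_j}\sigma_ju_j(i)v_j(i).
\]
These are homogeneous of degrees $2-2/N$ and $1-2/N$, and both extend continuously to
matrices of rank $d-1$. Each summand of $M$ is positive semidefinite by the Schur
product theorem. Keeping the first and last gives
\begin{equation}\label{eq:M}
M\succeq\diag\Bigl(\bigl((WW^T)^{1-1/N}+(W^TW)^{1-1/N}\bigr)_{ii}\Bigr).
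\end{equation}

\subsection{Factor space}

Let $\theta=(W_N,\dots,W_1)$, $\pi(\theta)=W_N\cdots W_1$, and
$\phi_i(\theta)=\pi(\theta)_{ii}$. The balanced manifold $\cB$ consists of the tuples
$W_a=U_a\diag(s)U_{a-1}^T$ with $U_0,\dots,U_N$ orthogonal and all $s_j>0$. The
following facts are standard \cite{ACH,BRTW,MY}. The map $\pi:\cB\to\GLd$ is a
surjective submersion. For smooth $G$, the Euclidean gradient $\nabla(G\circ\pi)$ is
tangent to $\cB$ and projects to $\mathcal A_WG'(W)$.

Thus every orbit lifts to a solution of $\dot\theta=-\nabla(F\circ\pi)$ in $\cB$. On
$\cB$ we have $|\theta|^2=NR$ and $|\dot\theta|^2=\cD$, and $M$ is the Gram matrix of
the vectors $\nabla\phi_i$.

The function $S\circ\pi$ is not smooth at corank one, so we replace it by
\[
\widetilde S(\theta)=\frac1N\sum_{a=1}^NT(W_a),\qquad
T(Y)=\frac12\sum_{i<j}\log h\bigl(\sigma_i(Y)^2,\sigma_j(Y)^2\bigr).
\]

\begin{lemma}[A smooth extension]\label{lem:extension}
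The function $\widetilde S$ is smooth where all factors have rank at least $d-1$. On
$\cB$ it has the same value and gradient as $S\circ\pi$. On
$\cB\cap\{\lambda_{d-1}\geq c\}$ its Hessian is bounded and its gradient is
Lipschitz.
\end{lemma}

\begin{proof}
The function $e^{2T}$ is a symmetric polynomial in the eigenvalues of $Y^TY$. It is
therefore a polynomial in $Y$, and it is positive when $\rank Y\geq d-1$. On $\cB$
the two values agree, and block $a$ of either gradient is
$U_a\diag(\beta\mu_j/s_j)U_{a-1}^T$.

Regard $T$ as a symmetric function of the singular values $s_j$. By homogeneity of
$h$, its first and second partial derivatives are bounded wherever the second
smallest $s_j$ is bounded below. At distinct $s_j$, the matrix Hessian of $T$ is the
direct sum of $(\partial_i\partial_jT)$ and the numbers
$(\partial_iT\pm\partial_jT)/(s_i\pm s_j)$ for $i<j$ \cite[Lemma 7.1]{T}. The
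quotient with plus signs is bounded because $s_i+s_j\geq s_{d-1}$. For the other, use
the mean value theorem on the segment that moves $s_i$ and $s_j$ to their average. On
it the second smallest coordinate is at least $s_{d-1}/2$. By continuity, the
gradient and Hessian of $\widetilde S$ are bounded on a neighborhood of fixed radius
of the given set. This implies the Lipschitz bound.
\end{proof}

\section{Pairwise calculus for the limiting spectrum}

The threshold in Theorem~\ref{thm:main} comes from two computations. By symmetry, the
quotient
\[
\Delta(x)=\frac{\partial_{d-1}\Psi-\partial_d\Psi}{x_{d-1}-x_d}
\]
extends smoothly to $(0,\infty)^d$.

\begin{lemma}[Separation of the last two coordinates]\label{lem:Delta}
Let $x_1\geq\dots\geq x_d>0$. If $d(5-N)<6$, then $\Delta(x)>0$. If $d(5-N)=6$, the
same holds unless all coordinates are equal.
\end{lemma}

\begin{proof}
Put $y=x_{d-1}$ and $z=x_d$. The mean value theorem gives $s_j\in(0,1]$ with
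\[
\Delta=\Delta_0+\sum_{j\leq d-2}\frac{\ell''(s_j)}{x_j^2},\qquad
\Delta_0=\frac{(\partial_y-\partial_z)h(y,z)}{(y-z)\,h(y,z)} .
\]
The numerator of $\Delta_0$ is the sum of $(a-b)(y^az^b-y^bz^a)$ over $a>b\geq0$ with
$a+b=N-2$. Hence $\Delta_0>0$, also at $y=z$.

Let $N\geq5$. We claim that $\ell''\geq0$ on $[0,1]$. We have
\[
s^2h(s,1)^2\ell''(s)=\frac12\sum_{a,b=0}^{N-1}\bigl((a-b)^2-a-b\bigr)s^{a+b}.
\]
The coefficient of $s^n$ is $w(w^2-1-3n)/6$, where $w=\min(n+1,2N-1-n)$. The factor
$w^2-1-3n$ equals $n(n-1)$ for $n\leq N-1$ and decreases afterwards. So the
coefficients are nonnegative up to some index $n_0$ and negative beyond it. On
$[0,1]$ the polynomial is therefore at least $s^{n_0}$ times its value at $1$. This
value is nonnegative, since $\ell''(1)=(N-1)(N-5)/12$. Thus $\Delta\geq\Delta_0>0$.

For $N=3$ we have $\Delta_0=1/h(y,z)\geq1/(3y^2)$ and
\[
\ell''(s)+\frac13=\frac{(h(s,1)-3)^2}{3h(s,1)^2}\geq0 .
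\]
Thus $\Delta\geq(3-d)/(3y^2)$. For $N=4$ we have $\Delta_0=2/(y^2+z^2)\geq1/y^2$ and
\[
\ell''(s)+\frac14=(1-s)\left(\frac{2(1+s)}{(1+s^2)^2}-\frac{3+s}{4(1+s)^2}\right)
\geq0\qquad(0\leq s\leq1),
\]
because the first fraction is at least $1$ and the second is at most $3/4$. Thus
$\Delta\geq(6-d)/(4y^2)$. In both cases equality requires $z=y=x_j$ for all $j$.
\end{proof}

\begin{lemma}[Two local maxima]\label{lem:maxima}
The function $\Psi$ has a local maximum on $\mathcal X$ at which $x_d=0$ and
$\partial_d\Psi<0$. If $d(5-N)>6$, it also has a nondegenerate local maximum at
$\frac12(N-1)(d-1)(1,\dots,1)$.
\end{lemma}

\begin{proof}
On the face $x_d=0$, the function $\Psi$ tends to $-\infty$ at infinity and when a
second coordinate tends to zero. It therefore has a maximum on this face, which we
may take with $x_1\geq\dots\geq x_{d-1}>0$. There $\partial_{d-1}\Psi=0$, so
\[
1=\frac{N-1}{x_{d-1}}+\sum_{j\leq d-2}\frac{\ell'(x_{d-1}/x_j)}{x_j}
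>\sum_{j<d}\frac1{x_j}=1+\partial_d\Psi .
\]
Hence $\partial_d\Psi<0$ nearby, and the point is a local maximum on $\mathcal X$.

The second point is critical because $m(1)=(N-1)/2$. In the coordinates $\log x_j$,
the Hessian there is
\[
\frac{N^2-1}{12}\sum_{i<j}(\xi_i-\xi_j)^2-\frac{(N-1)(d-1)}2|\xi|^2
\leq\frac{N-1}{12}\bigl(6-d(5-N)\bigr)|\xi|^2 .\qedhere
\]
\end{proof}

\section{The singular values separate into two scales}

\begin{lemma}[Large singular values force dissipation]\label{lem:force}
There is $\Lambda\geq1$ such that, for all $W\in\GLd$ and $l<d$, the inequality
$\lambda_l\geq\Lambda$ implies $\lambda_l\cD\geq1/\Lambda$.
\end{lemma}

\begin{proof}
Otherwise there are $l<d$ and a sequence of matrices with $\lambda_l\to\infty$ and
$\lambda_l\cD\to0$. Passing to a subsequence, fix $i$ with $|v_l(i)|\geq d^{-1/2}$.
With the convention $\operatorname{sgn}0=1$, put
\[
a_j=\operatorname{sgn}(p_i)u_j(i),\qquad b_j=v_j(i),\qquad y_j=\sigma_j|p_i|,\qquad
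\eta_j=\sqrt{\lambda_j\cD}.
\]
The difference and the sum of the $i$th coordinates in \eqref{eq:align} give
\[
(y_j+\mu_j)|a_j-b_j|\leq2\eta_j,\qquad |y_j-\mu_j|\,|a_j+b_j|\leq2\eta_j .
\]
Since $c\leq\mu_l\leq\kappa_d$, we get $a_l-b_l\to0$ and then $y_l-\mu_l\to0$. Thus
$p_i\to0$ and $\liminf y_la_lb_l>0$. For every $j$,
\[
y_ja_jb_j\geq-\tfrac14y_j(a_j-b_j)^2\geq-\min\bigl(\eta_j,\eta_j^2/y_j\bigr).
\]
If $j>l$, then $\eta_j\leq\eta_l\to0$. If $j<l$, then
$\eta_j^2/y_j=\cD\sigma_j^{2/N-1}/|p_i|\leq\eta_l^2/y_l\to0$. Consequently
$p_i(1+p_i)=p_iW_{ii}=\sum_jy_ja_jb_j$ has a positive lower limit. This contradicts
$p_i\to0$.
\end{proof}

\begin{proposition}[Two scales]\label{prop:scales}
Along every orbit $E$ is bounded, and there is $k\in\{1,\dots,d\}$ such that, as
$t\to\infty$,
\[
\lambda_j\asymp t\quad(j\leq d-k),\qquad\text{and, if }k\geq2,\qquad
\lambda_j\asymp1\quad(j>d-k).
\]
\end{proposition}

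\begin{proof}
Call a time $t\geq1$ \emph{slow} if $t\cD\leq\alpha_1+1$. We first describe the slow
times. At such a time, \eqref{eq:align} and $R\leq Ct$ bound $\omega$, and hence $p$.
Next,
\[
c\leq\mu_{d-1}\leq\sigma_{d-1}|p|+\sqrt{\lambda_{d-1}\cD}
\]
bounds $\lambda_{d-1}$ from below. By Lemma~\ref{lem:force}, each $\lambda_l$ with
$l<d$ is either less than $\Lambda$ or comparable to $t$. Let $d-k(t)$ be the number
of $l<d$ with $\lambda_l\geq\Lambda$, and put $f_k(t)=F(W(t))+\alpha_k\log t$. Then
\eqref{eq:Slog} gives a constant $C_0$ such that
\[
|f_{k(t)}(t)|\leq C_0\qquad\text{at every slow time.}
\]

At all other times $\dot f_k\leq-1/t$ for every $k$. Since $E\geq0$ and $R\leq Ct$,
the function $f_1$ is bounded below, so there are arbitrarily large slow times. The
$\alpha_k$ are distinct, so for large $t$ the numbers $f_k(t)$ differ pairwise by
more than $2C_0+2$. A large time at which $|f_k|=C_0+1$ is therefore not slow, and
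$f_k$ crosses these two levels only downward. It follows that exactly one $k$
satisfies $|f_k|<C_0+1$ for all large $t$, and that $k(t)=k$ at all large slow times.

Put $L=e^{2C_0+2}$. For large $t$ the interval $[t,Lt]$ then contains a slow time,
and $\int_t^{Lt}\cD\leq C$. By \eqref{eq:lambda} and \eqref{eq:align} we have
$|\dot\lambda_l|\leq2\sqrt{\lambda_l\cD}$, so Lemma~\ref{lem:force} gives
\[
\Bigl|\frac d{dt}\log\max(\lambda_l,\Lambda)\Bigr|\leq2\sqrt\Lambda\,\cD
\qquad(l<d).
\]
Hence, at all large times, $\lambda_l\asymp t$ for $l\leq d-k$ and $\lambda_l=O(1)$
for $d-k<l<d$. Now \eqref{eq:Slog} gives $S/\beta\leq\alpha_k\log t+C$, so
$E=F+S/\beta$ is bounded. If $k\geq2$, then \eqref{eq:mu} and \eqref{eq:lambda} give
$\dot\lambda_d\geq c\lambda_d-C\lambda_d^{N/2}$, which bounds $\lambda_d$ from below.
\end{proof}

We call $k$ the \emph{index} of the orbit. The orbit is bounded exactly when $k=d$.

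\section{Every unbounded orbit is asymptotically self-similar}

Fix $1\leq k<d$ and $L\geq1$, and put $n=d-k$. Let $\Omega=\Omega(k,L)\subset\GLd$ be
defined by
\[
E\leq L,\qquad R\geq1,\qquad\lambda_n\geq R/L,\qquad
\text{and, if }k\geq2,\quad 1/L\leq\lambda_j\leq L\quad(j>n).
\]
An orbit of index $k$ eventually stays in such a set. Put
\[
B=\sum_{j>n}\sigma_ju_jv_j^T,\qquad
w_i=\sum_{j\leq n}\sigma_j\bigl(u_j(i)^2+v_j(i)^2\bigr).
\]
On $\Omega$, the Cauchy--Schwarz inequality and \eqref{eq:align} give
\begin{equation}\label{eq:w}
|W_{il}-B_{il}|\leq\sqrt{w_iw_l},\qquad p_i^2w_i\leq C(1+R\cD)R^{-N/2}.
\end{equation}

\subsection{Critical points at infinity}

\begin{lemma}\label{lem:PS}
Along any sequence in $\Omega$ with $R\to\infty$ and $\cD\to0$, one has
$\omega\to\kappa_k$. Along a subsequence, $p\to p^*$ and one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $k=1$ and $p^*=0$.
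\item The support $I$ of $p^*$ has $k$ elements, $w_i\to0$ for $i\in I$, and $B$
converges to a matrix $B^*$ supported on $I\times I$. If $k=1$, then $B^*=0$. If
$k\geq2$, then $B^*_{II}$ is an invertible critical point of the width-$k$ problem.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $P\to P^*$, $u_j\to u_j^*$, $v_j\to v_j^*$, and
$\sigma_j\to\sigma_j^*\in[0,\infty]$. Dividing \eqref{eq:align} by $\sigma_j$ gives
$P^*v_j^*=0$ for $j\leq n$. By \eqref{eq:w}, $w_i\to0$ on the support $I$ of $p^*$.

Suppose $k\geq2$. For $j>n$ we have $\mu_j\to\mu_j^*>0$, where the $\mu_j^*$ are the
corresponding width-$k$ quantities for $\sigma^*_{n+1},\dots,\sigma^*_d$. Hence
\[
P^*=\sum_{j>n}(\mu_j^*/\sigma_j^*)\,u_j^*v_j^{*T}.
\]
This diagonal matrix has rank $k$. So $|I|=k$, and both families $(u_j^*)_{j>n}$ and
$(v_j^*)_{j>n}$ span $\mathbb R^I$. By \eqref{eq:w}, $W_{II}\to B^*_{II}$. The
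display is then the critical-point equation in width $k$, and
$\omega\to\langle P^*,B^*\rangle=\kappa_k$.

Suppose $k=1$. If $p^*=0$, then $\omega\to0=\kappa_1$. Otherwise $P^*$ has rank one,
say $I=\{i\}$, and $P^*v_d^*\neq0$. If $\sigma_d^*>0$, then \eqref{eq:mu} would give
$\mu_d/\sigma_d\to0$, and \eqref{eq:align} would give $P^*v_d^*=0$. Thus $B\to0$, so
$W_{ii}\to0$ and again $\omega\to0$.

The argument applies to every subsequence, so $\omega\to\kappa_k$ along the whole
sequence.
\end{proof}

\subsection{A control function}

Put $\alpha=\alpha_k>0$, $r=|\theta|$, and $\cG=F\circ\pi+2\alpha\log r$. Let
\[
\chi=\langle\nabla\cG,\theta\rangle=N(\omega-\kappa_k),\qquad
\rho=r\,|\nabla^\perp\cG|,
\]
where $\nabla^\perp$ denotes the component orthogonal to $\theta$. Along lifted
orbits,
\begin{equation}\label{eq:polar}
\begin{gathered}
r\dot r=2\alpha-\chi,\qquad \Bigl|\frac d{dt}\frac\theta r\Bigr|=\frac\rho{r^2},\\
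r^2\cD=\rho^2+(2\alpha-\chi)^2,\qquad r^2\dot\cG=-\rho^2+\chi(2\alpha-\chi).
\end{gathered}
\end{equation}

The set $\widehat\Omega=\cB\cap\pi^{-1}(\Omega)$ and the functions $\chi,\rho,\cD$
are semialgebraic. By \eqref{eq:Slog}, the semialgebraic function
$e^{2S}r^{-4\beta\alpha}$ lies between two positive constants on $\widehat\Omega$.
Hence $\cG$ is bounded and globally subanalytic there. We use three properties of
globally subanalytic sets \cite{vdD,vdDM}. They are closed under first-order
definitions, they admit definable choice, and their functions of one variable have
convergent Puiseux expansions at $0^+$.

\begin{lemma}[Gradient inequality at infinity]\label{lem:control}
There are $a\in(0,1)$ and $r_0\geq\sqrt N$ such that
\begin{equation}\label{eq:chi}
|\chi|\leq Cr^{-2a}(1+\rho^2)\quad\text{on }\widehat\Omega,
\end{equation}
and such that the following holds for every $\cG_0\in\mathbb R$. Put
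$\Phi=\cG-\cG_0+r^{-a}$. There are $b\in[\frac12,1)$ and $\eps_0>0$ such that, on
$\widehat\Omega\cap\{r\geq r_0\}$,
\begin{align}
r^2\dot\Phi&\leq-c(\rho^2+r^{-a}),\label{eq:Phi}\\
\Bigl|\frac d{dt}\frac\theta r\Bigr|&\leq-C\frac d{dt}\Phi^{1-b}
\qquad\text{whenever }0<\Phi\leq\eps_0.\label{eq:length}
\end{align}
The constants do not depend on the orbit.
\end{lemma}

\begin{proof}
Consider the supremum of $|\chi|$ over $\widehat\Omega\cap\{\cD+r^{-2}\leq s\}$,
taken to be zero if this set is empty. It is a bounded semialgebraic function of $s$,
and it tends to zero with $s$ by Lemma~\ref{lem:PS}. It is therefore at most $Cs^a$
for some $a\in(0,1)$. By \eqref{eq:polar}, $\cD+r^{-2}\leq C(1+\rho^2)/r^2$, which
proves \eqref{eq:chi}. Next,
\[
r^2\dot\Phi=-\rho^2+(\chi-ar^{-a})(2\alpha-\chi)
\leq-\rho^2+(2\alpha+1)|\chi|-2\alpha ar^{-a}.
\]
For large $r$, this and \eqref{eq:chi} give \eqref{eq:Phi}.

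We claim that there is $b\in[\frac12,1)$ such that, for small $s>0$,
\begin{equation}\label{eq:Loj}
\theta\in\widehat\Omega,\quad\cG-\cG_0=s\geq r^{-a}
\qquad\Longrightarrow\qquad\rho\geq cs^b .
\end{equation}
Let $Z_s$ be the set of points satisfying the hypothesis and $\rho\leq1$. If $Z_s$ is
empty for all small $s$, there is nothing to prove. Otherwise it is nonempty for all
small $s$. Choose a definable curve $\gamma(s)\in Z_s$ with
$\rho(\gamma(s))\leq\inf_{Z_s}\rho+s$. Puiseux expansions along $\gamma$ give
$|r'/r|\leq C/s$ and, since $\gamma/r$ is bounded, $|(\gamma/r)'|\leq Cs^{-b}$ with
$b\in[\frac12,1)$. By \eqref{eq:chi}, $|\chi|\leq Cs^2$ on $Z_s$. Differentiating
$\cG(\gamma(s))=\cG_0+s$ yields
\[
1\leq|\chi|\,|r'/r|+\rho\,|(\gamma/r)'|\leq Cs+C\rho s^{-b}.
\]
Thus $\inf_{Z_s}\rho\geq cs^b-s$, which proves \eqref{eq:Loj}.

Let $0<\Phi\leq\eps_0$ with $\eps_0$ small. Either $\Phi\leq2r^{-a}$, or
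\eqref{eq:Loj} applies and $\Phi\leq2s$. In both cases
$\Phi^b\leq C(\rho+r^{-a/2})$. Dividing \eqref{eq:Phi} by $\Phi^b$ gives
$-\frac d{dt}\Phi^{1-b}\geq c\rho/r^2$, which is \eqref{eq:length}.
\end{proof}

\subsection{Convergence and attraction}

\begin{theorem}[Self-similar escape]\label{thm:limit}
On a lifted orbit of index $k<d$, the tuple $\Theta=\theta/\sqrt t$ converges to a
limit $\Theta_*$. The matrix $H=\pi(\Theta_*)=\lim t^{-N/2}W(t)$ has zero diagonal
and satisfies \eqref{eq:size}. Moreover, $\cG$ and $F+\alpha_k\log t$ converge.
\end{theorem}

\begin{proof}
Eventually $\theta\in\widehat\Omega$ and $r^2\asymp t$. By \eqref{eq:Phi}, the bounded
function $\cG+r^{-a}$ decreases strictly to a limit, which we take as $\cG_0$. Then
\eqref{eq:length} shows that $\theta/r$ has finite length, so it converges. By
\eqref{eq:chi} and \eqref{eq:Phi}, $\int^\infty|\chi|\,dt/t<\infty$. The time
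averages of $\chi$ therefore tend to zero, and \eqref{eq:polar} gives
$r^2/t\to4\alpha_k$. This proves convergence. It also gives
$R(H)=2(\kappa_d-\kappa_k)$, which is \eqref{eq:size}. The diagonal of $H$ vanishes
because $E$ is bounded.
\end{proof}

For $k=1$, let $\widehat W=\pi(2\sqrt{\alpha_1}\,\theta/r)$ be the positive multiple
of $W$ with $R(\widehat W)=2\kappa_d$. By homogeneity,
\begin{equation}\label{eq:GPsi}
\cG=E(W)-\frac1{2\beta}\Psi\bigl(x(\widehat W)\bigr)+\text{constant}.
\end{equation}

\begin{proposition}[Local maxima attract]\label{prop:attract}
Let $H_0$ have zero diagonal, and let $x(H_0)$ be a local maximum of $\Psi$ on
$\mathcal X$. For every $\eps>0$, a nonempty open set of initial conditions has
unbounded orbits with $\|H-H_0\|\leq\eps$.
\end{proposition}

\begin{proof}
Differentiating $\Psi(sx(H_0))$ at $s=1$ gives $R(H_0)=2\kappa_d$. We may assume that
$\eps$ is small. By \eqref{eq:GPsi} there is $\cG_0$ such that $\cG-E\geq\cG_0$ when
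$\|\widehat W-H_0\|\leq\eps$, and $\cG-E\to\cG_0$ as $\widehat W\to H_0$. Since
$\rank H_0\geq d-1$, there is $L$ for which the conditions
\[
\|\widehat W-H_0\|\leq\eps,\qquad E\leq1,\qquad r\geq r_0
\]
imply $W\in\Omega(1,L)$. As long as they hold, Lemma~\ref{lem:control} gives
$E+r^{-a}\leq\Phi\leq\Phi(0)$. If $\Phi(0)\leq\eps_0$, it also shows that
$\widehat W$ moves by at most $C\Phi(0)^{1-b}$.

The matrix $I_d+sH_0$ is invertible for large $s$ and has zero loss. Along this
family $\widehat W\to H_0$ and $\Phi\to0$ as $s\to\infty$. Fix a large $s$. For all
initial conditions near $I_d+sH_0$, none of the three conditions can ever fail. These
orbits are unbounded by \eqref{eq:Phi}, since $\Phi>0$. They have index $1$ because
$\lambda_{d-1}\geq R/L$. Hence $H=\lim\widehat W$.
\end{proof}

\section{Classification of the unbounded orbits}

\subsection{The limiting residual}

\begin{proposition}\label{prop:residual}
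On an orbit of index $k<d$, one of the alternatives of Lemma~\ref{lem:PS} holds as
$t\to\infty$, without passing to a subsequence. In case \textup{(b)}, with $J=I^c$,
the matrix $H$ is supported on $J\times J$, the block $H_{JJ}$ is invertible, and
$k\leq d-2$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:limit}, $\int_{t-1}^t\cD\to0$. Choose $t'\in[t-1,t]$ with
$\cD(t')\to0$. The lifted orbit is a gradient trajectory of
$\frac12\sum_i(\phi_i-1)^2-\widetilde S/\beta$. By Lemma~\ref{lem:extension}, the
Hessian of this function along the orbit is at least
\[
\sum_ip_i\nabla^2\phi_i-\beta^{-1}\nabla^2\widetilde S\succeq-Ct^{N/2-1}.
\]
Thus $\dot\cD\leq Ct^{N/2-1}\cD$. Integrating over $[t',t]$ and using \eqref{eq:w},
we obtain
\begin{equation}\label{eq:pointwise}
\cD(t)=o(t^{N/2-1}),\qquad p_i^2w_i\to0\quad\text{for every }i.
\end{equation}

Apply Lemma~\ref{lem:PS} along the times $t'$. If (b) holds along some subsequence,
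then $H$ has rank $n$ and its rows and columns in $I$ vanish. So $H_{JJ}$ is
invertible, and $I$ is determined by $H$. An invertible matrix with zero diagonal has
size at least two, so $k\leq d-2$. For $l\in J$, row $l$ of $H$ is nonzero. Hence
$w_l(t)\to\infty$, and $p_l(t)\to0$ by \eqref{eq:pointwise}.

Let $k=1$. By \eqref{eq:GPsi} and Theorem~\ref{thm:limit}, $E$ converges. If (a)
holds along a subsequence, then $p\to0$. Otherwise (b) holds along a subsequence with
$I=\{i\}$, and $E\to\frac12$. By continuity $p_i\to-1$, and so $w_i\to0$. Then
$B_{ii}\to0$ and $|u_d(i)v_d(i)|\to1$, which gives $B\to0$.

Let $k\geq2$. All singular values are bounded below, so
\[
\Bigl\|\frac d{dt}W^{-1}\Bigr\|^2
=\sum_{i,j}\frac{h(\lambda_i,\lambda_j)^2}{(\lambda_i\lambda_j)^N}(u_i^TF'v_j)^2
\leq C\cD .
\]
Hence $W^{-1}(t)-W^{-1}(t')\to0$. By Lemma~\ref{lem:PS} and Theorem~\ref{thm:T}, the
bounded curve $W^{-1}$ has finitely many limit points, each of the form
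$(B^*_{II})^{-1}\oplus0$. It therefore converges. Since $B$ is the pseudoinverse of
the best rank-$k$ approximation of $W^{-1}$, we get $B\to B^*$. For $i\in I$,
\eqref{eq:w} and \eqref{eq:pointwise} show that the only possible nonzero limit point
of $p_i$ is $B^*_{ii}-1$. A nonzero limit point exists by (b), and the set of limit
points is connected. So $p_i\to B^*_{ii}-1\neq0$ and $w_i\to0$.
\end{proof}

From now on, type (A) means case (a), type (B) means case (b) with $k=1$, and type
(C) means case (b) with $k\geq2$.

\begin{lemma}[Regular limits]\label{lem:regular}
If $H$ is regular, then the orbit has type \textup{(A)}, and $q=t^{N/2}p$ converges
to $q^*=M(H)^{-1}g(H)$.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:residual} excludes the other types, and $M(H)\succ0$ by
\eqref{eq:M}. By \eqref{eq:p} and homogeneity,
\[
\dot q=-t^{N-1}\bigl((M(H)+o(1))q-g(H)+o(1)\bigr).
\]
Thus $\frac d{dt}|q-q^*|\leq-t^{N-1}(c|q-q^*|-o(1))$, and the claim follows.
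\end{proof}

\subsection{The smallest singular value}

Let the index be $1$, and put $y=\sigma_d^{2/N-1}$. By \eqref{eq:lambda},
\begin{equation}\label{eq:y}
\dot y=(N-2)\Bigl(\hat p_d-\frac{\mu_d}{\lambda_d}\,y\Bigr).
\end{equation}
If $\rank H=d-1$, then $\ell'(0)=1$ gives
\[
t\,\frac{\mu_d}{\lambda_d}\longrightarrow
\Gamma:=\frac1{N\beta}\sum_{j<d}\sigma_j(H)^{-2/N}.
\]

\begin{proposition}[Singular escape]\label{prop:smallest}
In type \textup{(B)},
\[
t^{N/(N-2)}\sigma_d(t)\longrightarrow\Bigl(\Gamma+\frac1{N-2}\Bigr)^{N/(N-2)} .
\]
In type \textup{(A)}, $\liminf\sigma_d\geq1$. If $H$ is regular of rank $d-1$, then
$\sigma_d=t^{N\Gamma+o(1)}$.
\end{proposition}

\begin{proof}
In type (B), $\hat p_d$ is eventually continuous and $|\hat p_d|\to1$. Its limit is
$+1$ because $y$ stays positive. Then \eqref{eq:y} becomes
\[
t\frac d{dt}\frac yt=N-2+o(1)-\bigl(1+(N-2)\Gamma+o(1)\bigr)\frac yt ,
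\]
which gives the first claim. If $H$ is regular of rank $d-1$, then
$\hat p_d=O(t^{-N/2})$ and $1/y=o(t^{N/2-1})$. So
$t\dot y/y\to-(N-2)\Gamma$, which gives the last claim.

Now consider type (A), and fix $s\in(0,1)$. We claim that, for intervals $[t_1,t_2]$
on which $\sigma_d\leq s$,
\begin{equation}\label{eq:intp}
\int_{t_1}^{t_2}|p|\,dt\longrightarrow0\quad\text{as }t_1\to\infty,
\text{ uniformly in }t_2.
\end{equation}
On such an interval $y\geq1$, so \eqref{eq:mu} and \eqref{eq:y} give
$\dot y\leq(N-2)|p|-c/t$. By \eqref{eq:intp} the interval cannot be infinite, and $y$
increases on it by at most $o(1)$. Hence $\liminf\sigma_d\geq s$, as required.

For regular $H$, \eqref{eq:intp} follows from Lemma~\ref{lem:regular}. Otherwise,
since $\rank H\geq d-1$, exactly one index $i$ has vanishing row and column. Let $J$
be its complement, and put
\[
\xi^2=\sum_{j<d}\bigl(u_j(i)^2+v_j(i)^2\bigr)\longrightarrow0 .
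\]
By \eqref{eq:M}, $M_{JJ}\succeq ct^{N-1}$ and $M_{ii}\geq ct^{N-1}\xi^2$. For
$l\neq i$,
\[
\bigl((WW^T)^{a/N}\bigr)_{il}=\sum_{j<d}(\lambda_j^a-\lambda_d^a)u_j(i)u_j(l)
=O(t^a\xi),
\]
and likewise for $W^TW$. So $|M_{il}|\leq Ct^{N-1}\xi^2$. Since $W_{ii}\to1$ and
$W_{ii}\leq\sigma_d+Ct^{N/2}\xi^2$, we have $t^{N/2}\xi^2\geq c$ on our intervals.
Therefore $|g_i|\leq Ct^{N/2-1}\xi^2$ there, while $|g_J|\leq Ct^{N/2-1}$. In the
sense of upper right derivatives, \eqref{eq:p} now gives
\begin{align*}
\tfrac d{dt}|p_i|&\leq-t^{N-1}\xi^2\bigl(c|p_i|-C|p_J|-Ct^{-N/2}\bigr),\\
\tfrac d{dt}|p_J|&\leq-t^{N-1}\bigl(c|p_J|-C\xi^2|p_i|-Ct^{-N/2}\bigr).
\end{align*}
With these constants, let $Y=\max(|p_i|,2C|p_J|/c)$. We have $\xi\to0$ and, on our
intervals, $t^{N-1}\xi^2\to\infty$. So there is $C'$ such that, at large times,
$\dot Y\leq-Y$ whenever $Y\geq C't^{-N/2}$. Comparison gives
$Y(t)\leq Y(t_1)e^{t_1-t}+C't^{-N/2}$. Since $Y(t_1)\to0$ and $N>2$, this proves
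\eqref{eq:intp}.
\end{proof}

\subsection{The exceptional types occur}

\begin{proposition}\label{prop:exist}
For every $k$ with $1\leq k\leq d-2$, some orbit of index $k$ is in case
\textup{(b)}.
\end{proposition}

\begin{proof}
Choose $I$ with $|I|=k$, and let $Z$ be a cyclic permutation matrix on $J=I^c$. Start
from $(\mathrm{Id}_J+sZ)\oplus(-\mathrm{Id}_I)$. For large $s$, its free energy is
below every critical value, so the orbit is unbounded by Theorem~\ref{thm:T}.

The flow commutes with conjugation by signed permutation matrices. Hence $W(t)$
remains the direct sum of a circulant matrix on $J$ and a diagonal matrix on $I$. The
latter is bounded, and its entries stay negative because $W(t)$ is invertible. This
excludes case (a). The block $H_{JJ}$ is a nonzero circulant matrix, so the vanishing
rows of $H$ are exactly those in $I$. The index is therefore $k$.
\end{proof}

\section{Saddles at infinity attract only a null set}

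In this section a prime denotes differentiation in $\log t$. With $q=t^{N/2}p$, the
tuple $\Theta=\theta/\sqrt t\in\cB$ satisfies
\begin{equation}\label{eq:rescaled}
\Theta'=-\sum_iq_i\nabla\phi_i(\Theta)-\nabla V(\Theta),\qquad
q_i=t^N\phi_i(\Theta)-t^{N/2},
\end{equation}
where $V=\frac14|\Theta|^2-\widetilde S/\beta$. We treat two cases together, with the
following notation:
\[
\begin{array}{lllll}
H\text{ regular:}&\nu=1,&I=\varnothing,&\zeta=q^*,&\cL=V+\sum_i\zeta_i\phi_i;\\[1mm]
\text{types (B), (C):}&\nu=t^{N/2},&I=\operatorname{supp}p^*,&\zeta=p^*,&
\cL=\sum_{i\in I}\zeta_i\phi_i .
\end{array}
\]
Put $J=I^c$. By \eqref{eq:M}, the vectors $\nabla\phi_j(\Theta_*)$ with $j\in J$ are
independent. In both cases,
\begin{equation}\label{eq:data}
q/\nu\to\zeta,\qquad\Theta'/\nu\to0,\qquad
\nu|\nabla\phi_i(\Theta)|^2\to0\ \ (i\in I),\qquad\nabla\cL(\Theta_*)=0 .
\end{equation}
Indeed, in the regular case $\Theta'\to-\nabla\cL(\Theta_*)$, and this limit is zero
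because $\Theta$ converges. In the other case, \eqref{eq:pointwise} gives
$|\Theta'|\leq\sqrt{t\cD}+C=o(\nu)$. Moreover, for $i\in I$,
\[
\nu|\nabla\phi_i(\Theta)|^2
=t^{1-N/2}\sum_{j,l}h(\lambda_j,\lambda_l)u_j(i)^2v_l(i)^2
\leq C(w_i+t^{1-N/2})\longrightarrow0 .
\]

\begin{definition}
Such a lifted orbit is \emph{unstable} if there is a continuous vector field $\Xi$
near $\Theta_*$, tangent to $\cB$ at points of $\cB$, whose value $\Xi_*$ at
$\Theta_*$ satisfies
\[
\langle\nabla\phi_j(\Theta_*),\Xi_*\rangle=0\quad(j\in J),\qquad
\nabla^2\cL(\Theta_*)[\Xi_*,\Xi_*]<0 .
\]
\end{definition}

\begin{proposition}[Avoidance]\label{prop:null}
The initial conditions in $\GLd$ all of whose lifts are unstable form a null set.
\end{proposition}

\begin{proof}
\emph{Reduction.} Fix the data $(\Theta_*,\zeta,I)$ of one unstable orbit. By
Theorem~\ref{thm:T} and Proposition~\ref{prop:residual}, there is $c_0>0$ with
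$\liminf\lambda_{d-1}>c_0$ on every orbit. For $\eta>0$ and $t_0\geq1$, let
$\cK\subset\cB$ be the closed set of values at time $t_0$ of those solutions of
\eqref{eq:rescaled} that satisfy, for all $t\geq t_0$,
\begin{gather*}
|\Theta-\Theta_*|\leq\eta,\qquad|q/\nu-\zeta|\leq\eta,\qquad|\Theta'|\leq\eta\nu,\\
\nu|\nabla\phi_i(\Theta)|^2\leq\eta\ \ (i\in I),\qquad\lambda_{d-1}(W)\geq c_0 .
\end{gather*}
We shall find $\eta$ such that $\cK$ is null in $\cB$ for all large $t_0$.

This suffices. By \eqref{eq:data}, every orbit in the same case, with the same $I$
and with data within $\eta/2$ of $(\Theta_*,\zeta)$, lies in $\cK$ for all large
integers $t_0$. Countably many such neighborhoods cover the data of all unstable
orbits. The flow maps are diffeomorphisms onto their images, so the unstable initial
points are null in $\cB$. Finally, $\pi:\cB\to\GLd$ is a surjective submersion, so a
set with null preimage is null.

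\emph{The cone.} Let $\Pi(\Theta)$ be the orthogonal projection onto the complement
of the vectors $\nabla\phi_j(\Theta)$, $j\in J$. Put $\Pi_*=\Pi(\Theta_*)$ and
$Q=\nabla^2\cL(\Theta_*)$. Write $z=z_-+z_+$ for the splitting into the negative and
nonnegative spectral subspaces of $\Pi_*Q\Pi_*$. Instability gives $(\Xi_*)_-\neq0$.
Fix $K$ with $|(\Xi_*)_+|<K|(\Xi_*)_-|$. The constants below do not depend on $\eta$
or $t_0$. We choose $\eta$ small and then $t_0$ large.

For two solutions $\Theta,\widetilde\Theta$ starting in $\cK$, put
\[
\delta=\Theta-\widetilde\Theta,\qquad z=\Pi(\Theta)\delta,\qquad
\psi_i=\phi_i(\Theta)-\phi_i(\widetilde\Theta),
\]
and suppose that at some time
\begin{equation}\label{eq:cone}
z_-\neq0,\qquad|z_+|\leq K|z_-|,\qquad|\psi_J|\leq\eta|z_-| .
\end{equation}
Taylor's formula gives $|\delta-z|\leq C(|\psi_J|+\eta|\delta|)$. Hence
$|\delta|\leq C|z_-|$ and $|\delta-\Pi_*z|\leq C\eta|z_-|$. Subtracting the two copies
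of \eqref{eq:rescaled} gives
\begin{equation}\label{eq:delta}
\delta'=-t^N\sum_i\psi_i\nabla\phi_i(\Theta)-\nu Q\delta+O(\eta\nu|\delta|).
\end{equation}
In the regular case this uses smoothness of $V$ near $\Theta_*$. In the other case,
Lemma~\ref{lem:extension} and scaling give
$|\nabla V(\Theta)-\nabla V(\widetilde\Theta)|\leq Ct|\delta|$, and $t=o(\nu)$ because
$N>2$.

If $I\neq\varnothing$, the terms of \eqref{eq:delta} with $i\in I$ can be absorbed in
the error. To see this, note that
\[
|z_-|\leq C|Q\delta|+C\eta|z_-|,\qquad
Q\delta=\sum_{i\in I}\zeta_i\bigl(\nabla\phi_i(\Theta)
-\nabla\phi_i(\widetilde\Theta)\bigr)+O(\eta|\delta|).
\]
It follows that $|\delta|\leq C\sqrt{\eta/\nu}$, and then that
$|\psi_i|\leq C\sqrt{\eta/\nu}\,|\delta|$ for $i\in I$. Since $t^N=\nu^2$, these
terms are $O(\eta\nu|\delta|)$.

The projection $\Pi(\Theta)$ kills the terms with $i\in J$, and its derivative along
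the solution is $O(\eta\nu)$. Also,
\[
\psi_j'=\langle\nabla\phi_j(\Theta),\delta'\rangle
+\langle\nabla\phi_j(\Theta)-\nabla\phi_j(\widetilde\Theta),\widetilde\Theta'\rangle .
\]
We obtain
\[
z'=-\nu\Pi_*Q\Pi_*z+O(\eta\nu|z_-|),\qquad
\psi_J'=-t^NM_{JJ}(\pi(\Theta))\psi_J+O(\nu|z_-|).
\]
Consequently,
\[
|z_-|'\geq c\nu|z_-|,\qquad|z_+|'\leq C\eta\nu|z_-|,\qquad
|\psi_J|'\leq-ct^N|\psi_J|+C\nu|z_-| .
\]
Since $\nu=o(t^N)$, these inequalities make \eqref{eq:cone} forward invariant for
small $\eta$ and large $t_0$. They then force $|z_-|\to\infty$, which contradicts
$|\delta|\leq2\eta$. So no two points of $\cK$ satisfy \eqref{eq:cone}.

\emph{Density.} Let $\Theta\in\cK$. The vector $\xi=\Pi(\Theta)\Xi(\Theta)$ is tangent
to $\cB$, because each $\nabla\phi_j$ is. It is orthogonal to $\nabla\phi_j(\Theta)$
for $j\in J$, and $|\xi_+|<K|\xi_-|$ if $\eta$ is small. Thus \eqref{eq:cone} holds
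for every nearby $\widetilde\Theta\in\cB$ for which the direction of
$\Theta-\widetilde\Theta$ is close to that of $\xi$. Such points fill a positive
fraction of every small ball about $\Theta$ in $\cB$, and they lie outside $\cK$.
Hence $\cK$ has no density point, and it is null.
\end{proof}

For skew-symmetric $A_1,A_2$, the field $\Xi=(A_1W_N,0,\dots,0,W_1A_2)$ is tangent to
$\cB$. Its flow preserves $V$ and moves $H$ along $H(s)=e^{sA_1}He^{sA_2}$. Since
$\nabla\cL(\Theta_*)=0$, every lift is unstable if, for some $A_1,A_2$,
\begin{equation}\label{eq:test}
\frac{dH}{ds}(0)\text{ has zero diagonal}\qquad\text{and}\qquad
\frac{d^2}{ds^2}\Big|_{s=0}\sum_i\zeta_iH(s)_{ii}<0 .
\end{equation}

\begin{corollary}\label{cor:generic}
The orbits of types \textup{(B)} and \textup{(C)} form a null set.
\end{corollary}

\begin{proof}
Take $i\in I$ and a singular triple $(\sigma,u,v)$ of $H$ with $\sigma>0$. Then
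$u,v\in\mathbb R^J$. Rotating $u$ toward the basis vector $e_i$ and $v$ toward
$\pm e_i$ gives
\[
H(s)=H-\sigma uv^T+\sigma(u\cos s+e_i\sin s)(v\cos s\pm e_i\sin s)^T .
\]
The derivative at $s=0$ has zero diagonal, and
$\sum_l\zeta_lH(s)_{ll}=\pm\zeta_i\sigma\sin^2s$. One sign satisfies
\eqref{eq:test}.
\end{proof}

\section{The generic spectrum and the rank threshold}

\subsection{The multiplier vanishes}

\begin{proposition}\label{prop:multiplier}
For almost every orbit with regular $H$, one has $q^*=0$. On such an orbit
$E=o(t^{-N})$, and $x_j\partial_j\Psi=0$ at $x(H)$ for all $j$.
\end{proposition}

\begin{proof}
Suppose $D=\diag(q^*)\neq0$. We verify \eqref{eq:test}. Since $\cL$ is stationary
under all rotations, $HD$ and $DH$ are symmetric. Hence $D^2H=DH^TD=HD^2$. Let
$\bar q=\max_i|q_i^*|$ and $I_0=\{i:|q_i^*|=\bar q\}$. Then $H$ is block diagonal with
respect to $I_0$ and its complement. The block $Y=(DH)_{I_0I_0}$ is symmetric with
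zero diagonal, and it is nonzero by regularity. In particular $|I_0|\geq2$.

Suppose $I_0=\{i,l\}$. Then $H$ has a singular value decomposition containing the
pairs $(e_i,\pm e_l)$ and $(e_l,\pm e_i)$. This gives $g_i(H)=0$, and $M(H)_{ij}=0$
for $j\neq i$. The equation $M(H)q^*=g(H)$ then forces $q_i^*=0$, a contradiction.

Thus $Y$ is a nonzero traceless symmetric matrix of size at least three. Its two
largest eigenvalues therefore satisfy $y_1+y_2>0$. Let $a,b\in\mathbb R^{I_0}$ be
corresponding orthonormal eigenvectors, and take $A_2=ab^T-ba^T$ and
$A_1=\bar q^{-2}DA_2D$. Only the $I_0$ block of $H(s)$ moves, and on it
$DH(s)=e^{sA_2}Ye^{sA_2}$. The derivative of this matrix at zero is $(y_1+y_2)A_2$,
which has zero diagonal. Its trace is a constant plus $(y_1+y_2)\cos2s$. This proves
\eqref{eq:test}, and Proposition~\ref{prop:null} applies.

If $q^*=0$, then $p=o(t^{-N/2})$, and \eqref{eq:lambda} gives
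$\dot\lambda_j\to2\mu_j(H)$. Hence $\lambda_j(H)=2\mu_j(H)$. Equivalently,
$x_j=\sum_{i\neq j}m(x_j/x_i)$, with $m(\infty)=N-1$. This is
$x_j\partial_j\Psi=0$.
\end{proof}

\subsection{Full-rank limits below the threshold}

\begin{proposition}\label{prop:fullrank}
The orbits for which $H$ is invertible and $\Delta(x(H))>0$ form a null set.
\end{proposition}

\begin{proof}
An invertible $H$ is regular, so we may assume that $q^*=0$ and
$\nabla\Psi(x(H))=0$. Now $\Theta_*\in\cB$, and on $\cB$ we have
$\cL=V=\mathcal V\circ\pi$, where
\[
\mathcal V(X)=-\frac1{2\beta}\Psi(x(X))+\text{constant}.
\]
Since $\pi|_{\cB}$ is a submersion, every lift is unstable if $\nabla^2\mathcal V(H)$
is negative on some matrix with zero diagonal.

The orbit of $H$ under left and right rotations consists of critical points of
$\mathcal V$. Its tangent space $\mathcal O$ thus lies in the kernel of the Hessian.
It therefore suffices to find a negative direction in the sum of $\mathcal O$ and the
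zero-diagonal matrices. The orthogonal complement of this sum is
\[
\mathcal N=\{D\text{ diagonal}:HD\text{ and }DH\text{ are symmetric}\}.
\]
For $D_1,D_2\in\mathcal N$,
\[
(D_1H)(D_2H)=H^TD_1D_2H,\qquad(H^TH)(D_1H)=H^TD_1H^TH=(D_1H)(H^TH).
\]
So $H^TH$ and the symmetric matrices $DH=H^TD$, $D\in\mathcal N$, all commute. Choose
the right singular vectors $v_j$ of $H$ to be common eigenvectors, and put
$u_j=Hv_j/\sigma_j$. Then $u_j^TDv_l=0$ for $j\neq l$ and $D\in\mathcal N$. Hence
\[
Z=u_{d-1}v_d^T+u_dv_{d-1}^T\in\mathcal N^\perp .
\]

Since $\nabla\Psi=0$ and $\Delta>0$, we have $x_{d-1}=x_d$. The second derivative of
$\Psi$ in the direction $e_{d-1}-e_d$ is then $2\Delta>0$. Passing from $H$ to $H+sZ$
replaces the last two singular values by $\sigma_d\pm s$. Therefore
$\nabla^2\mathcal V(H)[Z,Z]<0$, and Proposition~\ref{prop:null} applies.
\end{proof}

\subsection{Limits that occur with positive measure}

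\begin{proposition}\label{prop:positive}
On a set of positive measure, $H$ is regular and has rank $d-1$. If $d(5-N)>6$, then
on a set of positive measure $H$ is $\bigl((N-1)(d-1)/(N\beta)\bigr)^{N/2}$ times an
orthogonal matrix.
\end{proposition}

\begin{proof}
Choose $H_0=\sum_{j<d}s_je_je_{j+1}^T$ so that $x(H_0)$ is the first local maximum in
Lemma~\ref{lem:maxima}. This matrix is regular and has zero diagonal. By
Proposition~\ref{prop:attract}, on a nonempty open set $H$ is regular and
$\partial_d\Psi(x(H))<0$. Proposition~\ref{prop:multiplier} gives $x_d(H)=0$ almost
everywhere on that set.

For the second claim, let $H_0$ be the multiple of a cyclic permutation matrix for
which $x(H_0)$ is the second local maximum. This is an isolated critical point of
$\Psi$. The same two propositions give $x(H)=x(H_0)$ almost everywhere on a nonempty
open set.
\end{proof}

\section{Interpretation and open problems}\label{sec:discussion}

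\subsection{Selection at infinity}

Although the entropy selects no finite completion, almost every orbit fits the data
in the limit. The entropy then sets the speed of escape and restricts its direction.

In width two the description is explicit. Every nonzero $2\times2$ matrix with zero
diagonal is regular, and $d(5-N)<6$. By Theorem~\ref{thm:main} and
Proposition~\ref{prop:smallest}, almost every orbit satisfies
\[
\Bigl(\frac{2(N-1)t}{N\beta}\Bigr)^{-N/2}W(t)\longrightarrow
\pm\begin{pmatrix}0&1\\0&0\end{pmatrix}\text{ or }
\pm\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad
\sigma_2(t)=t^{\frac N{2(N-1)}+o(1)} .
\]
Both singular values diverge, yet the direction has rank one.

\subsection{What remains open}

The threshold is attained at $(N,d)=(3,3)$ and $(4,6)$. For these pairs,
Lemma~\ref{lem:Delta} and Proposition~\ref{prop:fullrank} show that almost every $H$
either has rank $d-1$ or is a multiple of an orthogonal matrix. We have not decided
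whether the second alternative has positive measure.

For $d\geq3$ we have also not proved that type (A) orbits with nonregular $H$ form a
null set. Such limits have rank $d-1$, so they do not affect parts (i)--(iv). They are
the reason for the regularity hypothesis in part (v).

Depth two is not covered. There the rate $t^{N/2}$ in Proposition~\ref{prop:null} no
longer dominates the entropy term.

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:scales} assigns an index to each orbit. Theorem~\ref{thm:T}
treats index $d$ and Theorem~\ref{thm:limit} treats the others, which proves (i) and
\eqref{eq:size}. Propositions~\ref{prop:scales}, \ref{prop:residual}, and
\ref{prop:smallest}, together with \eqref{eq:w}, give the rest of (ii).

The bounded orbits form a null set by \cite[Theorem 1.1(vi)]{T}. With
Corollary~\ref{cor:generic}, Proposition~\ref{prop:exist}, and the bound $k\leq d-2$
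in Proposition~\ref{prop:residual}, this proves (iii). Statement (iv) combines (iii)
with Lemma~\ref{lem:Delta} and Propositions~\ref{prop:fullrank} and
\ref{prop:positive}. Statement (v) consists of Propositions~\ref{prop:multiplier} and
\ref{prop:attract}.
\end{proof}

\end{document}
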